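# A Short Proof of the Limit Theorem for Own-Cluster Reuse Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou (2026) studies a partially linear panel estimator that controls for an estimated unit mean through a growing spline sieve. The main theorem identifies its asymptotic bias when $N/T$ has a positive limit and shows that an analytical correction restores Gaussian inference. We give a short, self-contained proof of the whole theorem. The score is a product of two residuals, and linearizing each residual in the coordinate error yields both bias terms. Averaging over the covariates first then bounds the nuisance error with a single derivative of the basis. The proof needs no third-order expansion, sup-norm stability of spline projections, or matrix Bernstein inequality. It also removes the mixed third-moment restriction and extends to a wider sieve window.

## 1 Introduction

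A panel regression that controls for an estimated unit mean has a mismeasured regressor. The error variance has order $T^{-1}$, which is also the order of the slope's standard error when $N$ and $T$ are proportional. Zhou [Zho26, Theorem 5.3] derives the resulting *own-cluster reuse bias* for a spline estimator and proves that a feasible correction gives valid inference. This paper obtains that theorem from a first-order expansion.

A linear example contains the idea. Suppose the unit coordinate enters the treatment and outcome equations with slopes $\beta_m$ and $\beta_h$, and is estimated with error $\bar\zeta_i=T^{-1}\sum_t\zeta_{it}$. At the estimated coordinate, the disturbances $v_{it}$ and $\varepsilon_{it}$ become $v_{it}-\beta_m\bar\zeta_i$ and $\varepsilon_{it}-\beta_h\bar\zeta_i$. If $\varepsilon$ is independent of $(v,\zeta)$, then

$$
T\,\mathbb E[(v_{it}-\beta_m\bar\zeta_i)(\varepsilon_{it}-\beta_h\bar\zeta_i)]\approx-\beta_h\Omega_{v\zeta}+\beta_m\beta_h\Omega_\zeta
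$$

at interior dates, where $\Omega_{v\zeta}$ and $\Omega_\zeta$ are long-run covariances. These are Zhou's covariance and curvature channels, and no second derivative was taken.

The same calculation works for nonlinear regressions, provided that fitting the $K$ spline coefficients contributes only $o_p(T^{-1/2})$ to each residual. The difficulty is that the fitted regressors are correlated with $v$. We integrate out the covariates while holding the disturbances fixed. This replaces $v_{it}$ by its unit mean, which already has order $T^{-1/2}$. A crude first-derivative bound can then move the basis back to the true coordinates, where the correlation disappears.

Zhou [Zho26] gives the only earlier proof known to us. It occupies Appendices D–F of that paper and draws on Appendices A and C. Table 1 lists the steps that we replace.

*Table 1: The two proofs compared*

| Step in [Zho26] | Replacement |
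|---|---|
| Third-order expansion of the $2K$ nuisance moments, using a fourth spline derivative and a third-moment cancellation (Lemmas D.6–D.7) | One three-term decomposition (Lemma B.2) |
| Sup-norm stability of spline projections through decay of the inverse Gram matrix (Lemma D.4) | An orthogonal projection is a contraction |
| Matrix Bernstein bounds and occupancy counts (Lemmas D.8, D.9, D.12) | Chebyshev's inequality and one quadrature bound (Lemma A.3) |
| Tail moments of the clipping error (Lemma D.5) | The event that no coordinate is clipped |
| Score expansion and comparison of exact, finite-sieve, and limiting drifts (Appendices E.1–E.3, E.5–E.6) | A product of two linearized residuals (Lemma B.3) |

The model, procedure, and theorem are Zhou's. We also keep several devices from that proof: an exact profile identity, quadrature by discrepancy, conditioning on the disturbances, integration along the coordinate shift, continuity of lag statistics, and the spectral argument for a positive variance. Each is proved below where it is used.

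The other ingredients are classical. The product of two approximation errors governs series estimation of partially linear models [DN94, CJN18], and Newey [New97] controls Gram matrices by second moments. The quadrature bound is Koksma's inequality [KN74], and the spline estimates come from de Boor's dual functionals [dB76, Sch07]. Expansions in a small measurement-error variance appear in [Che91], and [BCHS24] studies generated variables whose error is comparable to sampling error. Panel biases of order $T^{-1}$ are treated in [HN04, HK11], and estimated effects in orthogonal moments in [Hua26, FK26].

Section 2 sets out the model and procedure. Section 3 states the results and explains the argument, and Section 4 concludes. All proofs are in the appendices.

## 2 Model and Feasible Bias Correction

### 2.1 Panel model and sieve target

For $i\le N$ and $t\le T$, the observation $W_{it}=(Y_{it},D_{it},X_{it},Z_{it})$ satisfies

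$$
Z_{it}=\alpha_i+\zeta_{it},\qquad D_{it}=m_0(X_{it},\alpha_i)+v_{it},\qquad Y_{it}=\theta_0D_{it}+h_0(X_{it},\alpha_i)+\varepsilon_{it}.
$$

The pair $(X_{it},\alpha_i)$ lies in $[0,1]^d$, with $\alpha_i$ scalar. When $d=1$ there are no covariates.

For arrays indexed by $(i,t)$, write

$$
\langle f_1,f_2\rangle=\frac1{NT}\sum_{i,t}f_{1,it}f_{2,it},\qquad \|f\|^2=\frac1{NT}\sum_{i,t}|f_{it}|^2,\qquad \bar f_i=\frac1T\sum_tf_{it}.
$$

Here $|\cdot|$ is the Euclidean or Frobenius norm. A unit-level quantity is treated as an array constant in $t$, so $\|\bar f\|\le\|f\|$. For a function $f$ on $[0,1]^d$ and a vector $a\in[0,1]^N$, let $f[a]$ be the array $f(X_{it},a_i)$. A prime or $\partial$ denotes differentiation in the unit coordinate.

Let $p_K$ be a vector of $K$ spline basis functions. Define $m_K$ and $\ell_K$ as the splines $s=c^\top p_K$ that minimize $\mathbb E\|D-s[\alpha]\|^2$ and $\mathbb E\|Y-s[\alpha]\|^2$, respectively. Put $h_K=\ell_K-\theta_0m_K$. The score, sensitivity, and sieve target are

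$$
\psi(W;\theta,m,\ell,a)=\{D-m(X,a)\}\{Y-\theta D-(\ell-\theta m)(X,a)\},
$$

$$
J_K=\mathbb E\|D-m_K[\alpha]\|^2,\qquad \theta_K=J_K^{-1}\,\mathbb E\langle D-m_K[\alpha],\,Y-\ell_K[\alpha]\rangle .
$$

Let $\psi_{it,K}$ be the score at $(W_{it};\theta_K,m_K,\ell_K,\alpha_i)$, and let $\mu_{iK}$ be the expectation of its coordinate derivative there. The influence function is

$$
\phi_{it,K}=J_K^{-1}\{\psi_{it,K}-\mathbb E\psi_{it,K}+\mu_{iK}\zeta_{it}\}.
$$

### 2.2 Profile estimator, correction, and standard error

Set $b_T=C_b\sqrt{\log N/T}$, and let $\hat\alpha_i$ be $\bar Z_i$ clipped to $[b_T,1-b_T]$. Pooled regressions of $D$ and $Y$ on $p_K[\hat\alpha]$ give splines $\hat m_K,\hat\ell_K$ and residuals $\hat u_D,\hat u_Y$. Define

$$
\hat J_K=\|\hat u_D\|^2,\qquad \hat\theta_K=\langle\hat u_D,\hat u_Y\rangle/\hat J_K .
$$

Let $\hat Q_K$ be the average of $p_Kp_K^\top[\hat\alpha]$, and let $Q_K$ be the expected average of $p_Kp_K^\top[\alpha]$. The fit is accepted when $\lambda_{\min}(\hat Q_K)\ge c_\Sigma$ and $\hat J_K\ge c_V/2$. The thresholds satisfy $0<c_V<\mathbb Ev_{it}^2$ and $0<c_\Sigma<c_{\rm gr}/2$, where $c_{\rm gr}>0$ bounds $\lambda_{\min}(Q_K)$ from below for large $T$. Lemma A.3 shows that such a bound exists. On rejection the statistics take default values, whose choice plays no role below.

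Write $\hat\psi^{(j)}_{it}$ for the $j$th coordinate derivative of the score at $(W_{it};\hat\theta_K,\hat m_K,\hat\ell_K,\hat\alpha_i)$. Let $\hat\mu$ and $\hat\nu$ be the unit means of $\hat\psi^{(1)}$ and $\hat\psi^{(2)}$, and put $\hat\zeta_{it}=Z_{it}-\hat\alpha_i$. All lag statistics in [Zho26, Section 4.2] can be written with the bilinear form

$$
\Gamma(f_1,f_2)=\frac1{NT}\sum_{i=1}^N\ \sum_{\substack{1\le t,t'\le T\\ |t-t'|\le L}}f_{1,it}f_{2,it'} ,
$$

where $L$ is the dependence range. The corrected estimator is

$$
\tilde\theta_K=\hat\theta_K-\frac{\hat B_K}{T\hat J_K},\qquad \hat B_K=\Gamma(\hat\psi^{(1)},\hat\zeta)+\tfrac12\Gamma(\hat\nu\hat\zeta,\hat\zeta).
$$

For the variance, set $\hat\phi=\hat J_K^{-1}(\hat\psi^{(0)}+\hat\mu\hat\zeta)$ and $\hat q_K=\Gamma(\hat\phi-\bar{\hat\phi},\hat\phi-\bar{\hat\phi})$. The reported $\hat\sigma_K^2$ equals $\hat q_K$ when that statistic is positive and equals one otherwise.

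## 3 Asymptotic Theory

### 3.1 Primitive conditions

**Assumption 3.1 (Sampling and sieve conditions).**

(i) *Design.* The $\alpha_i$ are nonrandom points of $[2b_T,1-2b_T]$. Their empirical distribution function is uniformly within $C/N$ of the uniform distribution function on that interval. The $X_{it}$ are independent, uniform on $[0,1]^{d-1}$, and independent of the disturbances.

(ii) *Disturbances.* The unit histories are independent copies of one process $(\zeta,v,\varepsilon)$. The processes $(\zeta,v)$ and $\varepsilon$ are independent of each other. Each is bounded, centered, strictly stationary, and $L$-dependent for a fixed $L$. Both $v_{it}$ and $\varepsilon_{it}$ have positive variance.

(iii) *Clipping.* We have $c_{\rm fm}C_b^2>1$, where $c_{\rm fm}$ is the constant in the finite-range Hoeffding bound $\mathbb P(|\bar\zeta_i|>x)\le2\exp(-c_{\rm fm}Tx^2)$ [Hoe63].

(iv) *Smoothness and sieve.* The functions $m_0,h_0$ belong to Hölder classes of orders $\tau_m,\tau_h\in(3,p+1]$. The basis consists of $L^2$-normalized tensor-product B-splines of degree $p\ge4$. Endpoint knots have multiplicity $p+1$, interior knots are simple, and all knot spans have length comparable to $\lambda_K$. Hence $K\asymp\lambda_K^{-d}$.

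(v) *Growth.* $N/T\to\kappa_0\in(0,\infty)$ and $b_T/\lambda_K\to0$.

Assumption 5.1 of [Zho26] implies these conditions. It also imposes bounds on the spacings of the $\alpha_i$ and the restriction $\mathbb E[v_{i0}\zeta_{ij}\zeta_{ik}]=0$ for all $j,k$. We use neither.

### 3.2 The main theorem

Let $\gamma_v,\gamma_\varepsilon$ be the autocovariance functions of $v,\varepsilon$. Put $\Omega_{v\zeta}=\sum_{|j|\le L}\mathbb E[v_{i0}\zeta_{ij}]$ and $\Omega_\zeta=\sum_{|j|\le L}\mathbb E[\zeta_{i0}\zeta_{ij}]$. Define

$$
B=-\Omega_{v\zeta}\int_{[0,1]^d}h_0'+\Omega_\zeta\int_{[0,1]^d}m_0'h_0',\qquad \sigma^2=\frac{\sum_{|j|\le L}\gamma_v(j)\gamma_\varepsilon(j)}{\gamma_v(0)^2}.
$$

The first integral equals $\int\{h_0(x,1)-h_0(x,0)\}\,dx$.

**Theorem 3.2 (Zhou's limit theorem).** *Let Assumption 3.1 hold, and let $K\asymp T^q$ with*

$$
\frac d{\tau_m+\tau_h}<q<\min\Big\{1,\frac{2d}{\max\{d,3\}+4}\Big\}.\tag{3.1}
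$$

*Then*

$$
\sqrt{NT}(\hat\theta_K-\theta_0)=\frac1{\sqrt{NT}}\sum_{i,t}\phi_{it,K}+\sqrt{\kappa_0}\,\frac B{\gamma_v(0)}+o_p(1),
$$

$$
\sqrt{NT}(\tilde\theta_K-\theta_0)=\frac1{\sqrt{NT}}\sum_{i,t}\phi_{it,K}+o_p(1).
$$

*The normalized sum converges in distribution to $\mathcal N(0,\sigma^2)$, and $\sigma^2>0$. In addition, $\hat\sigma_K^2\to_p\sigma^2$ and $\sqrt{NT}(\tilde\theta_K-\theta_0)/\hat\sigma_K\rightsquigarrow\mathcal N(0,1)$.*

The second upper bound in (3.1) is used only to estimate the curvature term. A short additional argument removes it.

**Proposition 3.3 (A wider sieve window).** *Under Assumption 3.1, the conclusions of Theorem 3.2 hold whenever $K\asymp T^q$ and $d/(\tau_m+\tau_h)<q<1$.*

Condition (v) still requires $q<d/2$. For $d=1,2,3$, the upper endpoints therefore rise from $2/7,\,4/7,\,6/7$ to $1/2,\,1,\,1$. For $d\ge4$ the two windows agree.

### 3.3 Why a first-order expansion suffices

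Define two residual arrays and their normal-equation moments by

$$
U_m=D-m_K[\hat\alpha],\qquad U_h=Y-\theta_0D-h_K[\hat\alpha],\qquad S_g=\langle p_K[\hat\alpha],U_g\rangle,\quad g\in\{m,h\}.
$$

Both $m_K[\hat\alpha]$ and $h_K[\hat\alpha]$ lie in the span of the regressors. The least-squares residuals of $U_m$ and $U_h$ are therefore $\hat u_D$ and $\hat u_Y-\theta_0\hat u_D$. Whenever the fit is defined,

$$
\hat J_K=\|U_m\|^2-S_m^\top\hat Q_K^{-1}S_m,\qquad \hat J_K(\hat\theta_K-\theta_0)=\langle U_m,U_h\rangle-S_m^\top\hat Q_K^{-1}S_h.\tag{3.2}
$$

We need the second identity up to $o_p(T^{-1})$. Its last term is negligible once $|S_g|=o_p(T^{-1/2})$, which is Lemma B.2.

In its first term, we linearize each residual with an error of order $o_p(T^{-1/2})$. Such an error would be too large if it multiplied a disturbance of order one. After the covariates are integrated out, it multiplies only that disturbance's unit mean, and the product is $o_p(T^{-1})$. Lemma B.3 thus reduces the problem to the example in the Introduction.

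## 4 Conclusion

Both channels of own-cluster reuse bias come from multiplying two linearized residuals. Averaging over the covariates first shows that this linearization is accurate enough and controls the growing nuisance regression. The argument relies on independence between the estimated coordinate and the covariates. It therefore does not cover the separate smooth-moment extension in [Zho26, Section 6], where the first step may depend on $X$.

## References

[BCHS24] Laura Battaglia, Timothy Christensen, Stephen Hansen, and Szymon Sacher, *Inference for regression with variables generated by AI or machine learning*, 2024, arXiv:2402.15585.

[Che91] Andrew Chesher, *The effect of measurement error*, Biometrika **78** (1991), 451–462.

[CJN18] Matias D. Cattaneo, Michael Jansson, and Whitney K. Newey, *Alternative asymptotics and the partially linear model with many regressors*, Econometric Theory **34** (2018), 277–301.

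[dB76] Carl de Boor, *On local linear functionals which vanish at all B-splines but one*, Theory of Approximation with Applications, Academic Press, 1976, pp. 120–145.

[DN94] Stephen G. Donald and Whitney K. Newey, *Series estimation of semilinear models*, Journal of Multivariate Analysis **50** (1994), 30–40.

[FK26] Hugo Freeman and Dennis Kristensen, *Inference on linear regressions with two-way unobserved heterogeneity*, 2026, arXiv:2605.06491.

[HK11] Jinyong Hahn and Guido Kuersteiner, *Bias reduction for dynamic nonlinear panel models with fixed effects*, Econometric Theory **27** (2011), 1152–1191.

[HN04] Jinyong Hahn and Whitney Newey, *Jackknife and analytical bias reduction for nonlinear panel models*, Econometrica **72** (2004), 1295–1319.

[Hoe63] Wassily Hoeffding, *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association **58** (1963), 13–30.

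[Hua26] Jiaqi Huang, *Fixed effects as generated regressors*, 2026, arXiv:2602.08899.

[KN74] Lauwerens Kuipers and Harald Niederreiter, *Uniform distribution of sequences*, Wiley, 1974.

[New97] Whitney K. Newey, *Convergence rates and asymptotic normality for series estimators*, Journal of Econometrics **79** (1997), 147–168.

[Sch07] Larry L. Schumaker, *Spline functions: Basic theory*, third ed., Cambridge University Press, 2007.

[Zho26] Zixi Zhou, *Own-cluster reuse bias in orthogonal panel estimation*, working paper, Duke University, version of October 16, 2026.

---

**Appendix roadmap.** Appendix A records elementary bounds for averages, splines, and Gram matrices. Appendix B linearizes the residuals and expands the estimator. Appendix C proves Theorem 3.2 and Proposition 3.3.

## A Technical Foundations

### A.1 Rates and Averaging Bounds

Abbreviate $\lambda=\lambda_K$ and $b=b_T$. Constants $C$ do not depend on $i,N,T,K$, and $T$ is taken sufficiently large. Set

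$$
\rho=\sqrt K/T+b^2/\lambda+b\lambda^2 .
$$

Appendices A and B use only Assumption 3.1 and $d/(\tau_m+\tau_h)<q<1$. Since $\lambda\asymp T^{-q/d}$, the condition $b/\lambda\to0$ forces $q/d<1/2$. Comparing powers of $T$ gives

$$
K/T\to0,\qquad T\lambda^{\tau_m+\tau_h}\to0,\qquad Tb^2\lambda\to0,\qquad \sqrt T\rho\to0,\qquad \rho/\lambda\to0.\tag{A.1}
$$

Let $\mathcal E=\{\max_i|\bar\zeta_i|\le b\}$. By condition (iii), $\mathbb P(\mathcal E^c)\le2N^{1-c_{\rm fm}C_b^2}\to0$. On $\mathcal E$ no coordinate is clipped, so $\hat\alpha=\alpha+\bar\zeta$.

Write $\mathbb E_X$ for expectation given all disturbances. Under this conditioning, $\hat\alpha$ and $\mathcal E$ are fixed and the $X_{it}$ remain independent and uniform. Put

$$
\langle f_1,f_2\rangle_X=\mathbb E_X\langle f_1,f_2\rangle,\qquad \|f\|_X^2=\mathbb E_X\|f\|^2.
$$

For random $R$, the notation $O_p(R)$ means $R\cdot O_p(1)$. The conditional Markov inequality gives $\|f\|=O_p(\|f\|_X)$.

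**Lemma A.1 (Averaging).** *Let $\xi$ be one of $\zeta,v,\varepsilon$.*

*(a) If a uniformly bounded array $f$ has centered rows with a fixed dependence range, then $\mathbb E\bar f_i^4\le CT^{-2}$ and $\|\bar f\|=O_p(T^{-1/2})$.*

*(b) If a scalar or vector array $f$ is independent of $\xi$, then $\langle\xi,f\rangle$ and $\langle\bar\xi,f\rangle$ are $O_p(\|f\|/T)$.*

*(c) If $f_{it}$ is a scalar, vector, or matrix function of $X_{it}$ and the disturbances, then $(NT)^{-1}\sum_{i,t}(f_{it}-\mathbb E_Xf_{it})=O_p(\|f\|_X/T)$.*

*(d) If $f_{it}=f_i(X_{it})$, with the functions $f_i$ determined by the disturbances, then $\langle\xi,f\rangle_X=\langle\bar\xi,f\rangle_X$.*

*Proof.* For (a), split the dates into residue classes modulo one plus the dependence range. Each class gives a sum of independent, bounded, centered variables, whose fourth moment is $O(T^2)$. Apply Minkowski's inequality.

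For (b), the covariance matrix of the $NT$ entries of $\xi$ has bounded absolute row sums, hence bounded operator norm. Therefore $\mathbb E[|\langle\xi,f\rangle|^2\mid f]\le C\|f\|^2/(NT)$. Now use $N\asymp T$ and $\langle\bar\xi,f\rangle=\langle\xi,\bar f\rangle$.

In (c), the summands are conditionally independent, so the conditional second moment is at most $\|f\|_X^2/(NT)$. In (d), $\mathbb E_Xf_{it}$ does not depend on $t$. $\square$

### A.2 Spline Properties

We use one textbook fact about the univariate B-splines $B_k$ of degree $p$, normalized to be nonnegative and sum to one. There are functions $\chi_k$ supported in $\operatorname{supp}B_k$ such that

$$
\int\chi_kB_l=\mathbf 1\{k=l\},\qquad \|\chi_k\|_\infty\le C_p/|\operatorname{supp}B_k|;
$$

see [dB76] or [Sch07, Chapter 4]. The next lemma derives its standard consequences.

**Lemma A.2 (Spline bounds).** *For $s=c^\top p_K$ and $0\le j\le3$,*

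$$
\sup|\partial^jp_K|\le C\sqrt K\lambda^{-j},\qquad \|s\|_{L^2}\asymp|c|,\qquad \|\partial^js\|_{L^2}\le C\lambda^{-j}\|s\|_{L^2}.
$$

*For $g\in\{m,h\}$, there is a spline $g^*$ with $\|\partial^j(g_0-g^*)\|_\infty\le C\lambda^{\tau_g-j}$ for $0\le j\le2$.*

*Proof.* Each $B_k$ is three times continuously differentiable. On each knot span it is a polynomial of degree at most $p$ bounded by one, so rescaling the span gives $|B_k^{(j)}|\le C\lambda^{-j}$. The support length and $\int\chi_kB_k=1$ give $\|B_k\|_{L^2}\asymp\lambda^{1/2}$.

Take tensor products and normalize, keeping the name $\chi_k$ for the dual functions. Then $p_{K,k}$ and $\chi_k$ are supported in a box $R_k$ with sides of order $\lambda$, and

$$
|\partial^jp_{K,k}|\le C\lambda^{-d/2-j},\qquad |\chi_k|\le C\lambda^{-d/2},\qquad \int\chi_kp_{K,l}=\mathbf 1\{k=l\}.
$$

Each point lies in boundedly many boxes. This gives the supremum bound and $\|\partial^js\|_{L^2}\le C\lambda^{-j}|c|$. Conversely, $c_k^2=(\int\chi_ks)^2\le C\int_{R_k}s^2$, and summing gives $|c|\le C\|s\|_{L^2}$.

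Set $g^*=\sum_k(\int\chi_kg_0)\,p_{K,k}$. This formula reproduces splines. In particular, it reproduces the Taylor polynomial $P_z$ of $g_0$ at $z$ of total degree $\lceil\tau_g\rceil-1\le p$. Hence

$$
\partial^j(g^*-g_0)(z)=\sum_{k:\,z\in R_k}\Big\{\int\chi_k(g_0-P_z)\Big\}\,\partial^jp_{K,k}(z).
$$

On these boxes $|g_0-P_z|\le C\lambda^{\tau_g}$, so the sum is $O(\lambda^{\tau_g-j})$. $\square$

### A.3 Quadrature and Gram Matrices

Call $a\in[0,1]^N$ *admissible* if $\max_i|a_i-\alpha_i|\le b$. It may depend on the disturbances. On $\mathcal E$, the vector $\alpha+u\bar\zeta$ is admissible for every $u\in[0,1]$. Integrating along this segment and applying Minkowski's inequality gives, for continuously differentiable $f$,

$$
\|f[\hat\alpha]-f[\alpha]\|_X\le b\sup_{a\text{ admissible}}\|f'[a]\|_X\qquad\text{on }\mathcal E.\tag{A.2}
$$

**Lemma A.3 (Comparison of norms).** *The following bounds hold uniformly over admissible $a$, splines $s$, and $0\le j\le2$.*

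*(a) For $F\in C^1[0,1]$, $\ |N^{-1}\sum_iF(a_i)-\int_0^1F|\le Cb\int_0^1|F'|$.*

*(b) $\|s[a]\|_X\asymp\|s\|_{L^2}$ and $\|\partial^js[a]\|_X\le C\lambda^{-j}\|s\|_{L^2}$. In particular, $\lambda_{\min}(Q_K)$ is bounded away from zero.*

*(c) $\|\hat Q_K-Q_K\|_{\rm op}=o_p(1)$. With probability tending to one, $\|\partial^js[\hat\alpha]\|\le C\lambda^{-j}\|s\|_{L^2}$ for all $s$ simultaneously.*

*Proof.* Let $G_a$ be the empirical distribution function of $a$. Condition (i) gives $|G_\alpha(u)-u|\le2b+C/N$ on $[0,1]$. Since $G_\alpha(u-b)\le G_a(u)\le G_\alpha(u+b)$, we obtain $|G_a(u)-u|\le Cb$. By integration by parts, the difference in (a) equals $-\int_0^1\{G_a(u)-u\}F'(u)\,du$. This proves (a).

Apply (a) to $F(u)=\int\{\partial^js(x,u)\}^2dx$. Here $\int|F'|\le2\|\partial^js\|_{L^2}\|\partial^{j+1}s\|_{L^2}$, so Lemma A.2 gives

$$
\big|\,\|\partial^js[a]\|_X^2-\|\partial^js\|_{L^2}^2\big|\le C(b/\lambda)\,\lambda^{-2j}\|s\|_{L^2}^2 .\tag{A.3}
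$$

Part (b) follows because $b/\lambda\to0$.

The matrices $\lambda^{2j}(\partial^jp_K)(\partial^jp_K)^\top(X_{it},\hat\alpha_i)$ have Frobenius norm at most $CK$. By Lemma A.1(c), their average differs from its conditional mean by $O_p(K/T)=o_p(1)$. Thus, uniformly over $s=c^\top p_K$ with $|c|=1$,

$$
\lambda^{2j}\|\partial^js[\hat\alpha]\|^2=\lambda^{2j}\|\partial^js[\hat\alpha]\|_X^2+o_p(1).
$$

Together with (b), this proves the second claim in (c). For the first, take $j=0$ and apply (A.3) at both $\hat\alpha$ and $\alpha$. $\square$

## B Residual Expansion and Profile Estimation

### B.1 Linearized Residuals

For $g\in\{m,h\}$, put $r_g=g_0-g_K$ and $\dot g=g_0'[\alpha]$. Write $\xi_m=v$ and $\xi_h=\varepsilon$. The model gives the exact decomposition

$$
U_g=\xi_g-\bar\zeta\dot g+r_g[\alpha]+w_g,\qquad w_g=g_K[\alpha]-g_K[\hat\alpha]+\bar\zeta\dot g.\tag{B.1}
$$

The array $w_g$ has the form required in Lemma A.1(d).

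The disturbances are centered and independent of $X$. Therefore $g_K[\alpha]$ is the orthogonal projection of $g_0[\alpha]$ on the spline arrays under $\langle\cdot,\cdot\rangle_X$, and

$$
\langle p_K[\alpha],r_g[\alpha]\rangle_X=0.\tag{B.2}
$$

**Lemma B.1 (Approximation and linearization errors).** *Both $\|g_K-g^*\|_{L^2}$ and $\|r_g[\alpha]\|_X$ are at most $C\lambda^{\tau_g}$. On $\mathcal E$,*

$$
\|w_g\|_X\le C(b^2+b\lambda^{\tau_g-1})\le C\rho .
$$

*Proof.* The spline $g_K-g^*$ is the projection of $g_0-g^*$, so $\|(g_K-g^*)[\alpha]\|_X\le C\lambda^{\tau_g}$. Lemma A.3(b) converts this to the $L^2$ bound. Since $r_g=(g_0-g^*)+(g^*-g_K)$, Lemmas A.2 and A.3(b) give $\|\partial^jr_g[a]\|_X\le C\lambda^{\tau_g-j}$ for $j=0,1$ and admissible $a$.

Finally,

$$
w_g=\big(r_g[\hat\alpha]-r_g[\alpha]\big)-\big(g_0[\hat\alpha]-g_0[\alpha]-\bar\zeta\dot g\big).
$$

On $\mathcal E$, the first bracket has $\|\cdot\|_X$ norm at most $Cb\lambda^{\tau_g-1}$ by (A.2). The second is bounded by $Cb^2$ because $g_0''$ is bounded. $\square$

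### B.2 The Nuisance Normal Equations

**Lemma B.2 (Nuisance moments).** *For $g\in\{m,h\}$, $|S_g|=O_p(\rho)$.*

*Proof.* Let $V=\bar\xi_g-\bar\zeta\dot g+r_g[\alpha]+w_g$, which is $U_g$ with the disturbance replaced by its unit mean. Lemmas A.1(a) and B.1 give $\|V\|_X=O_p(b+\lambda^3)$ and $\|U_g\|_X=O_p(1)$. Since $|p_K|\le C\sqrt K$, parts (c) and (d) of Lemma A.1 give

$$
S_g=\langle p_K[\hat\alpha],V\rangle_X+O_p(\sqrt K/T).
$$

By (B.2),

$$
\langle p_K[\hat\alpha],V\rangle_X=\langle p_K[\hat\alpha]-p_K[\alpha],V\rangle_X+\langle p_K[\alpha],w_g\rangle_X+\langle p_K[\alpha],\bar\xi_g-\bar\zeta\dot g\rangle_X .
$$

Test the first two vectors against any $c$ with $|c|=1$, and put $s=c^\top p_K$. On $\mathcal E$, (A.2) and Lemma A.3(b) give $\|s[\hat\alpha]-s[\alpha]\|_X\le Cb/\lambda$ and $\|s[\alpha]\|_X\le C$. By Cauchy–Schwarz, the two vectors have norms at most

$$
C(b/\lambda)\|V\|_X=O_p(b^2/\lambda+b\lambda^2)\qquad\text{and}\qquad C\|w_g\|_X\le C\rho .
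$$

The third vector equals $\langle\bar\xi_g,\mathbb E_Xp_K[\alpha]\rangle-\langle\bar\zeta,\mathbb E_X(\dot g\,p_K[\alpha])\rangle$. Its weights are nonrandom and bounded in norm by $C\sqrt K$, so Lemma A.1(b) makes it $O_p(\sqrt K/T)$. $\square$

### B.3 The Residual Product

Define the finite-window covariances $\Omega_{v\zeta,T}=T\,\mathbb E[\bar v_i\bar\zeta_i]=\mathbb E\Gamma(v,\zeta)$ and $\Omega_{\zeta,T}=T\,\mathbb E\bar\zeta_i^2=\mathbb E\Gamma(\zeta,\zeta)$. They weight lag $j$ by $1-|j|/T$, so they converge to $\Omega_{v\zeta}$ and $\Omega_\zeta$. Lemma A.3(a) then gives

$$
B_T:=\frac1N\sum_i\int\big(-\Omega_{v\zeta,T}\,h_0'+\Omega_{\zeta,T}\,m_0'h_0'\big)(x,\alpha_i)\,dx\longrightarrow B.\tag{B.3}
$$

**Lemma B.3 (The two bias channels).** $\ \langle U_m,U_h\rangle=\langle v,\varepsilon\rangle+B/T+o_p(T^{-1})$.

*Proof.* Substituting (B.1) produces sixteen products. We suppress $[\alpha]$ on $r_g$ and use (A.1) throughout.

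*Seven products contain $w_m$ or $w_h$.* By Lemma A.1(c), (d), and (a),

$$
\langle v,w_h\rangle=\langle\bar v,w_h\rangle_X+O_p(\rho/T)=O_p(\rho/\sqrt T).
$$

By Cauchy–Schwarz and Lemma B.1,

$$
\langle\bar\zeta\dot m,w_h\rangle=O_p(\rho/\sqrt T),\qquad \langle w_m,w_h\rangle=O_p(\rho^2),\qquad \langle r_m,w_h\rangle=O_p\big(b^2\lambda^{\tau_m}+(b/\lambda)\lambda^{\tau_m+\tau_h}\big).
$$

All four are $o_p(T^{-1})$. Exchanging $m$ and $h$ covers the other three.

*Five further products contain $r_m$ or $r_h$.* One is $\langle r_m,r_h\rangle=O_p(\lambda^{\tau_m+\tau_h})=o_p(T^{-1})$. Up to sign, the others are $\langle v,r_h\rangle$, $\langle\varepsilon,r_m\rangle$, $\langle\bar\zeta,\dot mr_h\rangle$, and $\langle\bar\zeta,\dot hr_m\rangle$. Their weights depend only on $X$ and have norm $o_p(1)$, so Lemma A.1(b) makes them $o_p(T^{-1})$.

*Four products remain.* We keep $\langle v,\varepsilon\rangle$. Since $\bar\zeta\dot m$ is independent of $\varepsilon$, Lemma A.1(b) gives $\langle\varepsilon,\bar\zeta\dot m\rangle=O_p(T^{-3/2})$. The last two products sum to $(NT)^{-1}\sum_iA_i$, where

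$$
A_i=-T\,\bar\zeta_i\,\overline{(v\dot h)}_i+T\,\bar\zeta_i^2\,\overline{(\dot m\dot h)}_i .
$$

The $A_i$ are independent. Cauchy–Schwarz and Lemma A.1(a), applied to $\zeta$ and $v\dot h$, give $\mathbb EA_i^2\le C$. Integrating out $X$ shows that $N^{-1}\sum_i\mathbb EA_i=B_T$. Chebyshev's inequality and (B.3) give $N^{-1}\sum_iA_i\to_pB$. $\square$

### B.4 The Profile Fit and Its Score Derivatives

Put $\hat h_K=\hat\ell_K-\hat\theta_K\hat m_K$. For $g\in\{m,h\}$, let $e_g=\hat g_K-g^*$ and $\delta_g=\rho+\lambda^{\tau_g}$.

**Lemma B.4 (Profile expansion).** *The fit is accepted with probability tending to one, $\hat J_K\to_p\gamma_v(0)$, and*

$$
\hat J_K(\hat\theta_K-\theta_0)=\langle v,\varepsilon\rangle+B/T+o_p(T^{-1}).\tag{B.4}
$$

*Moreover, $\hat\theta_K-\theta_0=O_p(T^{-1})$ and $\|e_g\|_{L^2}=O_p(\delta_g)$.*

*Proof.* By Lemma A.3(c), the Gram test passes with probability tending to one. Lemma B.2 then makes the terms $S_m^\top\hat Q_K^{-1}S_g$ in (3.2) of order $O_p(\rho^2)=o_p(T^{-1})$. Also $\|U_m-v\|=o_p(1)$ by (B.1), and $\|v\|^2\to_p\gamma_v(0)$. Hence $\hat J_K\to_p\gamma_v(0)$, and the second test passes with probability tending to one. We may therefore ignore the default values.

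Lemma B.3 now gives (B.4). The slope rate follows because $\langle v,\varepsilon\rangle=O_p(T^{-1})$ by Lemma A.1(b). The normal equations give

$$
\hat m_K-m_K=p_K^\top\hat Q_K^{-1}S_m,\qquad \hat h_K-h_K=p_K^\top\hat Q_K^{-1}S_h-(\hat\theta_K-\theta_0)\hat m_K .
$$

The first difference has $L^2$ norm $O_p(\rho)$. Thus $\|\hat m_K\|_{L^2}=O_p(1)$, and the second has the same order. Add the bound on $g_K-g^*$ from Lemma B.1. $\square$

At the true functions and coordinates, the score and its derivatives are the bounded arrays

$$
\psi_0^{(0)}=v\varepsilon,\qquad \psi_0^{(1)}=-\dot m\varepsilon-\dot hv,\qquad \psi_0^{(2)}=2\dot m\dot h-m_0''[\alpha]\varepsilon-h_0''[\alpha]v .
$$

**Lemma B.5 (Fitted score derivatives).** *For $j=0,1,2$,*

$$
\|\hat\psi^{(j)}-\psi_0^{(j)}\|=o_p(1)+O_p(\rho/\lambda^j).
$$

*Proof.* The fitted score is the product of $D-\hat m_K(X,a)$ and $Y-\hat\theta_KD-\hat h_K(X,a)$. Let $\hat u_m^{(k)}$ and $\hat u_h^{(k)}$ be their $k$th derivatives at $a=\hat\alpha_i$. Their true counterparts are the bounded arrays $u_g^{(0)}=\xi_g$ and $u_g^{(k)}=-\partial^kg_0[\alpha]$ for $k=1,2$.

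Use $\hat g_K=g^*+e_g$, the approximation bound in Lemma A.2, $|\hat\alpha_i-\alpha_i|\le b$ on $\mathcal E$, and $\hat\theta_K-\theta_0=O_p(T^{-1})$. Uniformly in $(i,t)$,

$$
\hat u_g^{(k)}=u_g^{(k)}-\partial^ke_g[\hat\alpha]+O_p(b+\lambda^{3-k}),\qquad k=0,1,2.\tag{B.5}
$$

By Lemmas A.3(c), A.2, and B.4,

$$
\|\partial^ke_g[\hat\alpha]\|=O_p(\lambda^{-k}\delta_g),\qquad \|\partial^ke_g\|_\infty=O_p(\sqrt K\lambda^{-k}\delta_g).\tag{B.6}
$$

Insert (B.5) in Leibniz's formula $\hat\psi^{(j)}=\sum_k\binom jk\hat u_m^{(k)}\hat u_h^{(j-k)}$. In each product of two spline errors, bound one factor by its supremum. This gives

$$
\|\hat\psi^{(j)}-\psi_0^{(j)}\|=o_p(1)+O_p\big(\lambda^{-j}\{\delta_m+\delta_h+\sqrt K\delta_m\delta_h\}\big).
$$

By (A.1), the smaller of $\delta_m,\delta_h$ is $o(T^{-1/2})$, and $\sqrt K=o(T^{1/2})$. The expression in braces is therefore $O(\rho+\lambda^3)$. $\square$

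## C Proof of the Main Theorem

### C.1 Influence Function, Correction, and Studentization

*Proof of Theorem 3.2.*

*The influence function.* Put $\beta=\theta_K-\theta_0$ and again suppress $[\alpha]$ on $r_g$. The definitions give

$$
J_K=\gamma_v(0)+\|r_m\|_X^2\to\gamma_v(0),\qquad \beta=J_K^{-1}\langle r_m,r_h\rangle_X=o(T^{-1}).
$$

The choice of $\theta_K$ makes $\sum_{i,t}\mathbb E\psi_{it,K}=0$. Writing $\mu$ for the array $\mu_{iK}$, we have

$$
\frac{J_K}{NT}\sum_{i,t}\phi_{it,K}=\langle v+r_m,\varepsilon+r_h\rangle-\beta\|v+r_m\|^2+\langle\zeta,\mu\rangle .
$$

The first term is $\langle v,\varepsilon\rangle+o_p(T^{-1})$ by the proof of Lemma B.3, and the second is $o_p(T^{-1})$. For the third, differentiating the score and taking expectations gives

$$
\mu_{iK}=\int\big(-m_K'r_h-h_K'r_m+2\beta m_K'r_m\big)(x,\alpha_i)\,dx .
$$

The inequality $|f(x,a)|\le\int_0^1(|f|+|f'|)(x,u)\,du$, applied to $f=g_K'$, yields

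$$
\sup_a\|g_K'(\cdot,a)\|_{L^2(dx)}\le\|g_K'\|_{L^2}+\|g_K''\|_{L^2}\le C,
$$

where the last step uses Lemmas A.2 and B.1. Cauchy–Schwarz now gives $\|\mu\|\le C(\|r_m\|_X+\|r_h\|_X)\to0$. As $\mu$ is nonrandom, Lemma A.1(b) makes $\langle\zeta,\mu\rangle=o_p(T^{-1})$. Consequently,

$$
\frac1{\sqrt{NT}}\sum_{i,t}\phi_{it,K}=\frac{\sqrt{NT}\,\langle v,\varepsilon\rangle}{\gamma_v(0)}+o_p(1).\tag{C.1}
$$

Equations (B.4) and (C.1) prove the expansion of $\hat\theta_K$.

*The Gaussian limit.* The variables $T^{-1/2}\sum_tv_{it}\varepsilon_{it}$ are centered and independent across $i$. Their fourth moments are bounded by Lemma A.1(a), and their common variance tends to $\sum_j\gamma_v(j)\gamma_\varepsilon(j)$.

By Parseval's identity, this limit is $2\pi\int_{-\pi}^\pi f_vf_\varepsilon$, where $f_v,f_\varepsilon$ are the spectral densities. Both are nonnegative, nonzero trigonometric polynomials, so they have finitely many zeros. Hence $\sigma^2>0$, and Lyapunov's theorem shows that (C.1) converges to $\mathcal N(0,\sigma^2)$.

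*The correction.* The second upper bound in (3.1) gives $q(d+4)/(2d)<1$ and $3q/d<1$. Therefore

$$
\rho/\lambda^2=\sqrt K/(T\lambda^2)+b^2/\lambda^3+b\longrightarrow0,\tag{C.2}
$$

and Lemma B.5 gives $\|\hat\psi^{(j)}-\psi_0^{(j)}\|=o_p(1)$ for $j=0,1,2$.

The array $\psi_0^{(1)}$ is centered, while $\psi^{(2)}_{0,it}$ has mean $\nu_i=2\int(m_0'h_0')(x,\alpha_i)\,dx$. Taking unit means does not increase $\|\cdot\|$, so Lemma A.1(a) gives

$$
\|\hat\mu\|=o_p(1),\qquad \|\hat\nu-\nu\|=o_p(1).
$$

The array $\hat\zeta$ is bounded, and $|\hat\zeta_{it}-\zeta_{it}|\le b$ on $\mathcal E$. Cauchy–Schwarz at each lag gives

$$
|\Gamma(f_1,f_2)|\le(2L+1)\|f_1\|\,\|f_2\|.\tag{C.3}
$$

It follows that

$$
\hat B_K=\Gamma(\psi_0^{(1)},\zeta)+\tfrac12\Gamma(\nu\zeta,\zeta)+o_p(1).
$$

Each $\Gamma$ on the right averages $N$ independent bounded variables, and their expectations are the two terms of $B_T$. By Chebyshev's inequality and (B.3), $\hat B_K\to_pB$. Subtracting $\hat B_K/T$ from (B.4) and using (C.1) proves the expansion of $\tilde\theta_K$.

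*The variance.* We have $\|\hat\psi^{(0)}-v\varepsilon\|=o_p(1)$, $\|\hat\mu\hat\zeta\|=o_p(1)$, and $\hat J_K\to_p\gamma_v(0)$. Thus $\|\hat\phi-v\varepsilon/\gamma_v(0)\|=o_p(1)$, and Lemma A.1(a) gives $\|\bar{\hat\phi}\|=o_p(1)$. By (C.3) and the same law of large numbers,

$$
\hat q_K=\gamma_v(0)^{-2}\,\Gamma(v\varepsilon,v\varepsilon)+o_p(1)\to_p\sigma^2>0 .
$$

Hence $\hat\sigma_K^2\to_p\sigma^2$, and Slutsky's theorem gives the studentized limit. $\square$

### C.2 The Wider Sieve Window

*Proof of Proposition 3.3.* Because $\rho/\lambda\to0$, Lemma B.5 still gives consistency for $j=0,1$. The preceding proof needed (C.2) only for $\Gamma(\hat\nu\hat\zeta,\hat\zeta)$, so we treat that term directly.

Let $\hat\Omega_i=T^{-1}\sum_{|t-t'|\le L}\hat\zeta_{it}\hat\zeta_{it'}$. This array is bounded. Lemma A.1(a), applied to the centered lag products of $\zeta$, and the bound $|\hat\zeta-\zeta|\le b$ on $\mathcal E$ give $\|\hat\Omega-\Omega_\zeta\|=O_p(b)$. By Leibniz's formula,

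$$
\Gamma(\hat\nu\hat\zeta,\hat\zeta)=\langle\hat\Omega,\hat\psi^{(2)}\rangle=2\langle\hat\Omega\hat u_m^{(1)},\hat u_h^{(1)}\rangle+\langle\hat u_m^{(2)},\hat\Omega\hat u_h^{(0)}\rangle+\langle\hat u_h^{(2)},\hat\Omega\hat u_m^{(0)}\rangle .
$$

By (B.5) and (B.6), the first term is $2\Omega_\zeta\langle\dot m,\dot h\rangle+o_p(1)$. Lemmas A.1(c) and A.3(a) show that it converges to $2\Omega_\zeta\int m_0'h_0'$.

For the second term, (B.5) and (B.6) give

$$
\|\hat u_m^{(2)}\|=O_p(1+\rho/\lambda^2),\qquad \|\hat\Omega\hat u_h^{(0)}-\Omega_\zeta\varepsilon\|=O_p(b+\lambda^3).
$$

The product of these orders vanishes because $\rho/\lambda\to0$ and $b/\lambda\to0$. Also $\langle u_m^{(2)},\varepsilon\rangle=o_p(1)$ by Lemma A.1(b). The second term therefore equals $-\Omega_\zeta\langle e_m''[\hat\alpha],\varepsilon\rangle+o_p(1)$.

Lemma A.1(c), (d) and Lemma A.3(b) give

$$
|\langle p_K''[\hat\alpha],\varepsilon\rangle|=O_p\big(\lambda^{-2}\{\sqrt K/T+\|\bar\varepsilon\|\}\big)=O_p(\lambda^{-2}T^{-1/2}).
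$$

The coefficient vector of $e_m$ has norm $O_p(\rho+\lambda^3)$, so $\langle e_m''[\hat\alpha],\varepsilon\rangle=o_p(1)$.

This argument did not use independence of $\varepsilon$ and $\hat\alpha$. It therefore applies to the third term with $v$ in place of $\varepsilon$. Hence $\hat B_K\to_pB$, and the rest of Appendix C.1 is unchanged. $\square$
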